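# THE PRICE OF CONVEXITY IN RESTORING BLURRED IMAGES WITH RICIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much is lost when the non-convex MAP model for blur and Rician noise is replaced by a convex one. Normalize the data term to have minimum zero at each pixel. One explicit convex model then attains the minimal MAP energy within the factor 5/4, for all data, every nonnegative blur and every nonnegative convex regularizer. We prove that any smaller factor is NP-hard to achieve for the total variation model. This holds for each fixed separable, symmetric, positive rational kernel of odd width at least three, with free boundary conditions and a small regularization parameter given in the input.

We then consider random data from bounded images in a convex set, with the error measured on the squared blurred intensities. If the set has complexity $\rho$, the non-convex estimator has risk $O(\rho)$ and a second convex model has risk $O(\sqrt\rho)$. Up to logarithms, the square root is optimal in the worst case among methods that access the set through subexponentially many convex minimizations. Under the planted clique conjecture, an explicit semidefinite set gives a polynomial gap for all polynomial-time methods. The sets in these two statistical lower bounds are not total variation balls.

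**Key words.** Convexity, deblurring, hardness of approximation, Rician noise, total variation.

**AMS subject classifications.** 52A41, 62C20, 68Q17, 90C26, 94A08

## 1. Introduction

Magnetic resonance scanners record complex data, but usually only the modulus is kept. Gaussian noise in the two channels then becomes Rician noise, which is far from Gaussian in dark regions. If $u\ge0$ is the clean image and $A\ge0$ is a known linear blur, the observation is
$$f=\sqrt{(Au+\eta_1)^2+\eta_2^2},\tag{1.1}$$
where $\eta_1,\eta_2$ are independent Gaussian white noises of variance $\sigma^2$.

Several variational methods have been developed for (1.1). In [4], Basu et al. used the Rician likelihood for maximum a posteriori (MAP) estimation. In [11], Getreuer et al. combined it with total variation (TV), which in discrete form gives
$$\min_{u\ge0}\ \sum_p\Big(\frac{(Au)_p^2}{2\sigma^2}-\log I_0\Big(\frac{f_p(Au)_p}{\sigma^2}\Big)\Big)+\gamma\,\mathrm{TV}(u).\tag{1.2}$$
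The data term is non-convex near zero, and they replaced it by a tangent line below $0.8246\sigma$. In [9], Chen and Zeng instead added the penalty $\frac M\sigma\|\sqrt{Au}-\sqrt f\|_2^2$ and proved convexity for $M\ge M_0\approx0.9366$; see also [8]. In [15], Martín et al. treated the non-convex denoising problem directly and reported better restorations than with either convex model. Without blur, global minimizers can be found by lifting [16], but that method needs a data term that is local in $u$.

These works leave a basic question open: how close to the MAP model can a convex model come? We answer it in two senses.

*Energy.* Shift each summand of (1.2) so that its minimum is zero, as it is for least squares. We show that replacing the summands by their convex envelopes solves (1.2) within the factor 5/4 (Theorem 3.3). The models of [9, 11] achieve no finite factor. Unless P = NP, no polynomial-time algorithm, convex or not, achieves a constant below 5/4 (Theorem 4.4).

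The hardness holds for one fixed blur, such as the uniform $3\times3$ blur or the $9\times9$ Gaussian blur of [9] with its profile rounded to rationals. It uses free boundary conditions. In the hard instances, $\gamma$ and the minimal energy are polynomially small for uniform kernels and may be exponentially small for others.

*Accuracy.* Let $f$ be drawn from (1.1), with $Au$ in a bounded convex set of complexity $\rho$, as defined in (5.1). In mean square error of the squared intensities, the non-convex estimator has risk $O(\rho)$ and a cubic convex model has risk $O(\sqrt\rho)$ (Proposition 5.1). Over general convex sets this loss of a square root is unavoidable up to logarithms, even if one solves very many adaptively chosen convex models (Theorem 5.2). No such gap can arise for Gaussian noise, where the likelihood problem is itself convex.

Convex envelope relaxations are classical. Aubin and Ekeland [3] and Udell and Boyd [18] bound their additive error in terms of the number of coupling constraints, and general separable problems are known to be hard to approximate (see [18]). To our knowledge, neither the exact threshold for (1.2) nor a statistical separation between the Rician likelihood and all convex models has appeared before.

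Section 2 reviews the Rician data term. Section 3 introduces the convex model, and Section 4 proves that its factor is optimal. Section 5 treats random data, and Section 6 concludes.

## 2. Review of the Rician Data Term

Dividing $u$ and $f$ by $\sigma$ replaces $\gamma$ by $\gamma\sigma$, so we take $\sigma=1$. For $f>0$ and $t,v\ge0$, put
$$g_f(t)=\frac{t^2}2-\log I_0(ft),\qquad G_f(v)=g_f(\sqrt v),\qquad d_f=g_f-\min g_f .$$
Model (1.2) minimizes
$$E(u)=\sum_p d_{f_p}\big((Au)_p\big)+\gamma\,\mathrm{TV}(u),\qquad u\ge0,\tag{2.1}$$
where TV is the discrete isotropic total variation.

Let $j_k$ be the positive zeros of the Bessel function $J_0$. From [19] we recall
$$I_0(s)=\prod_k\Big(1+\frac{s^2}{j_k^2}\Big),\qquad \sum_k j_k^{-2}=\frac14,\qquad\sum_k j_k^{-4}=\frac1{32},\qquad j_1^2<6.\tag{2.2}$$
The ratio $B=I_1/I_0=(\log I_0)'$ satisfies $0\le B<1$ and $B'=1-B/s-B^2$. The following consequences are standard.

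**LEMMA 2.1.** *We have $G_f''>0$ and $G_f'''<0$. The function $g_f$ has a unique minimizer $\mu(f)<f$, which is positive exactly when $f^2>2$. Moreover, $g_f''$ is strictly increasing and $g_f''(0)=1-f^2/2$.*

*Proof.* By (2.2),
$$G_f'(v)=\frac12-\sum_k\frac1{j_k^2/f^2+v},\qquad G_f'(0)=\frac12-\frac{f^2}4,\qquad G''_f(0)=\frac{f^4}{32}.\tag{2.3}$$
Together with $g_f'(t)=t-fB(ft)>t-f$, this gives the first two assertions.

For the last one, it suffices to show $B''<0$ on $(0,\infty)$. By (2.2), $B(s)/s$ is strictly decreasing and $B(s)=s/2-s^3/16+O(s^5)$. Thus $B''<0$ near zero. At a first positive zero of $B''$, differentiating the equation for $B$ twice would give
$$B'''=2(sB'-B)/s^3-2(B')^2<0,$$
which is impossible. □

## 3. A Convex Model within the Factor 5/4

If $f^2\le2$, then $d_f$ is convex, and we set $t_f=0$. If $f^2>2$, consider $tg_f'(t)-g_f(t)$. It vanishes at zero, has derivative $tg_f''(t)$, and is positive at $\mu(f)$. Hence it has a unique positive zero $t_f<\mu(f)$. This point minimizes $g_f(t)/t$, and $g_f$ is convex beyond it. Therefore the largest convex minorant of $d_f$ is
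$$\hat d_f(t)=\begin{cases}d_f(0)+t\,g_f'(t_f),&0\le t\le t_f,\\ d_f(t),&t\ge t_f.\end{cases}$$
Our model is
$$\min_{u\ge0}\ \hat E(u):=\sum_p\hat d_{f_p}\big((Au)_p\big)+\gamma\,\mathrm{TV}(u).\tag{3.1}$$
Before comparing it with (2.1), we examine a single quartic.

**LEMMA 3.1.** *Let $\psi(t)=(1-t^2)_+^2$. There is a convex function $\hat\psi$ on $[0,\infty)$ with $\hat\psi\le\psi\le\frac54\hat\psi$.*

*Proof.* Write $s=\sqrt6\,t$. Set $\hat\psi=1-4s/9$ for $s\le2$ and $\hat\psi=\psi$ for $s\ge2$. The line is tangent to $\psi$ at $s=2$, and $\psi$ is convex for $s\ge\sqrt2$, so $\hat\psi$ is convex. For $0\le s\le2$,
$$36(\psi-\hat\psi)=s(s-2)^2(s+4)\ge0,\qquad 36\big(\tfrac54\hat\psi-\psi\big)=(s-1)^2(9-2s-s^2)\ge0.\qquad\square$$

**PROPOSITION 3.2.** *For every $f>0$, we have $\hat d_f\le d_f\le\frac54\hat d_f$ on $[0,\infty)$.*

*Proof.* We may assume $\mu=\mu(f)>0$, so that $G_f'(\mu^2)=0$. For $t\le\mu$, Taylor's formula gives
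$$d_f(t)=\tfrac12G_f''(\mu^2)(\mu^2-t^2)^2-\tfrac12\int_0^{\mu^2}(v-t^2)_+^2\,G_f'''(v)\,dv .$$
By Lemma 2.1, this equals $\int v^2\psi(t/\sqrt v)\,dm(v)$ for a positive measure $m$ on $(0,\mu^2]$. Thus, for all $t\ge0$,
$$d_f(t)=\int v^2\psi(t/\sqrt v)\,dm(v)+\big[G_f(\max(t^2,\mu^2))-G_f(\mu^2)\big].$$
The bracket is a nonnegative, nondecreasing, convex function of $t^2$, so it is convex in $t$. Replacing $\psi$ by $\hat\psi$ gives a convex function between $\frac45d_f$ and $d_f$. This function lies below $\hat d_f$. □

**THEOREM 3.3.** *Let $A$ be a nonnegative matrix with no zero column, and let $\gamma\ge0$. Then (3.1) has a solution, and every solution $\hat u$ satisfies*
$$E(\hat u)\le\tfrac54\min E.\tag{3.2}$$
*If $(A\hat u)_p\ge t_{f_p}$ for all $p$, then $\hat u$ is a global minimizer of $E$. Both comparisons remain valid for solutions with any nonnegative convex regularizer in place of TV.*

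*For rational input, an image with $E(u)\le\frac54\min E+\omega$ in the TV model can be computed in time polynomial in the input length, $\max f$ and $\log(1/\omega)$.*

*Proof.* We have $\hat d_f(t)\ge\frac12(t-f)_+^2$ and $\hat E(0)\le\frac12\|f\|_2^2$. So the minimization can be restricted to the compact set where $Au\le2\|f\|_2$ entrywise, and a solution exists. Proposition 3.2 gives
$$E(\hat u)\le\tfrac54\hat E(\hat u),\qquad \hat E(\hat u)\le\min E.$$
Under the extra condition, $E(\hat u)=\hat E(\hat u)$. These comparisons use only that the regularizer is nonnegative.

For the last assertion, note that
$$\hat d_f(t)=t\min_{s\ge t}\frac{g_f(s)}s-\min_v G_f(v).$$
Both minimizations are convex, since $g_f(s)/s=\int_0^1g_f'(\theta s)\,d\theta$ and $g_f'$ is convex. Using the power series of $I_0$, we can thus evaluate $\hat E$ to any number of digits in polynomial time. The ellipsoid method [12, Section 4.3] then minimizes this convex Lipschitz function to accuracy $\frac45\omega$ on a box containing the set above. □

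The earlier convex models admit no bound like (3.2). Take $A=I$ and constant data with $0<\mu(f)<0.8246$, so that $\min E=0$. The data term of [11] is increasing, and that model returns zero. The data term of [9] has slope $M(1-\sqrt{f/\mu(f)})<0$ at $\mu(f)$, and that model returns a larger constant. In both cases $E>0$.

## 4. Optimality of the Factor for a Fixed Blur

Fix $h\ge1$, put $r=2h+1$, and let $\kappa_{-h},\dots,\kappa_h$ be positive rationals with $\kappa_{-j}=\kappa_j$ and sum one. For an $N\times N$ image, define
$$(Au)(x,y)=\sum_{|i|,|j|\le h}\kappa_i\kappa_j\,u(x+i,y+j)\tag{4.1}$$
at all $(x,y)$ for which the $r\times r$ square lies in the image. This is the free boundary condition: nothing is assumed outside the image.

The reduction uses a particular feature of Rician noise. When $f$ is close to $\sqrt2$, the data term is quartic near zero, and so is much weaker than at other pixels. The other pixels then act as linear constraints. Together with $u\ge0$, they can encode a linear program. This is in the spirit of the universality theorem of De Loera and Onn [10], although the construction is different.

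### 4.1. A hard family of linear systems

We use the Label Cover theorem [2, 17]. An instance is a bipartite graph with a map $\pi_e:[q]\to[q]$ on each edge $e=(v,w)$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $v$ to that of $w$. For each $\delta>0$, there is $q$ for which it is NP-hard to distinguish satisfiable instances from those where no labeling satisfies more than a fraction $\delta$ of the edges. Passing from such games to continuous programs is a known idea [5].

In this section, $0<\delta<1$, and $C$ denotes constants depending only on $\kappa$ and $\delta$.

**LEMMA 4.1.** *There is $\delta'>0$ such that the following problem is NP-hard. The input is a system $\Sigma$ of linear equations, each with at most $C$ terms and coefficients $\pm1$, a rational solution $z^0$ with entries in $[0,1]$, and a nonempty set of marked variables. One must distinguish two cases.*

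*(Yes) Some solution has entries in $\{0,1\}$, with exactly half of the marked variables equal to 1.*

*(No) If $z\ge0$ satisfies every equation up to an error $\delta'$, then its marked entries are at most 2, and the mean of $(z_i-\frac12)^2$ over them is at most $\delta$.*

*Proof.* Given a Label Cover instance, take the equations
$$\sum_b x_{v,b}=1,\qquad \sum_{b':\,\pi_e(b')=b}x_{v,b'}=x_{w,b},\qquad z_{e,V}=\sum_{b\in V}x_{w,b},$$
for all vertices, edges $e=(v,w)$, labels $b$ and subsets $V\subset[q]$. Mark the variables $z_{e,V}$. A satisfying labeling gives (Yes).

Now take a nonnegative solution with error $\delta'$. Normalize each $x_v$ to a probability vector $\bar x_v$, and label the vertices independently from these vectors. Edge $e$ is satisfied with probability $\|\bar x_w\|_2^2+O_q(\delta')$. The mean of $(z_{e,V}-\frac12)^2$ over $V$ is $\frac14\|\bar x_w\|_2^2+O_q(\delta')$, and $z_{e,V}\le1+O_q(\delta')$. Averaging over edges shows that negative instances give (No) when $\delta'$ is small.

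We find $z^0$ by linear programming. If there is none, the instance is negative, and we output $z_1+z_2=1$, $z_1=z_2$, with both variables marked. □

### 4.2. Encoding the equations

Write $(\kappa*w)(y)=\sum_j\kappa_jw(y+j)$. A *window* is a set of $r$ consecutive integers. A *null sequence* is a solution of $\kappa*\alpha=0$ on $\mathbb Z$. Any $2h$ consecutive values may be chosen freely and determine such a sequence.

Put $\Gamma=N$ if $\kappa$ is uniform, and $\Gamma=2^N$ otherwise. Given $\Delta\ge0$, write $X\approx Y$ if $|X-Y|\le\Gamma^C\Delta$. We will chain only boundedly many such relations. On an interval of at most $N$ integers, we have:

(P) *If $\kappa*w\approx0$, and $w\approx0$ at $2h$ consecutive points, then $w\approx0$ throughout.*

Indeed, the recurrence grows at most exponentially. For the uniform kernel it gives $w(y+r)\approx w(y)$, so the growth is linear. Two consequences follow. Any $w$ with $\kappa*w\approx0$ satisfies $w\approx\alpha$ for some null sequence $\alpha$. A null sequence is bounded on the interval by $\Gamma^C$ times its maximum modulus on any window there.

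**LEMMA 4.2.** *From $\Sigma$ one can construct in polynomial time an integer $N_0$, distinct rows $y_i\in[0,N_0]$ for the variables, a set $Z\subset[0,N_0]$ of other rows, and a family $\mathcal R$ of subsets of $[0,N_0]$. The set $Z$ contains every $y$ with $0<|y-y_i|\le2r$, and the following holds for $N>N_0$.*

*(a) Let $z$ solve $\Sigma$ with entries in $[0,1]$. There is a sequence $\beta$ supported in $[0,N_0]\setminus Z$ with $\beta(y_i)=z_i-z_i^0$ which agrees on each $R\in\mathcal R$ with a null sequence $\alpha_R$. All these sequences are bounded by $\Gamma^C$ on $[0,N)$.*

*(b) Suppose $\beta\ge0$ on $Z$, and on each $R\in\mathcal R$ we have $\beta\approx\alpha_R$ for some null sequence $\alpha_R$. Then $\beta\approx0$ on $Z$, and the numbers $\beta(y_i)$ satisfy the homogeneous equations of $\Sigma$ up to $\approx$.*

*Proof.* Introduce partial sums and two variables fixed at zero. This rewrites each homogeneous equation as at most $C$ equations
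$$\xi_i+\xi_j=\xi_k+\xi_l,\qquad i\ne j,\quad k\ne l.\tag{4.2}$$

*Layout.* Reserve one slot for each variable and one for each side of each equation (4.2), say $m$ slots in all. Put $M_1=8m^3$ and $s_i=M_1+2mi^2+i<\frac32M_1$. The sum $s_i+s_j$ determines $i+j$ and $i^2+j^2$, hence $\{i,j\}$. Slot $i$ is centered at row $10rs_i$, and $N_0=30rM_1$.

A variable uses the row just after its center. A side of an equation uses its center and the two adjacent rows. We *link* these two adjacent rows to the rows of the two variables on that side. We also link the centers of the two sides of each equation.

Linked rows have the same parity, and two slots are linked at most once. The midpoint of a link lies within distance one of $5r(s_i+s_j)$. Hence different slots and midpoints are at least $5r-2$ rows apart.

Let $Z$ consist of all rows used neither by a slot nor as a midpoint, together with the rows of the two zero variables. Every row of $Z$ lies in a window contained in $Z$.

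*Zero rows and sums.* Put all windows contained in $Z$ into $\mathcal R$. In (b), positivity then gives $\beta\approx0$ on $Z$. Also put into $\mathcal R$ the window around the center $y$ of each side of an equation. In (b), it gives
$$\kappa_1\big(\beta(y-1)+\beta(y+1)\big)+\kappa_0\beta(y)\approx0.\tag{4.3}$$

*Links.* Let $W=\{0,\dots,r-1\}\subset Z$. For $i\ne j$ in $W$, let $\nu_{ij}$ be the null sequence equal to $1/\kappa_{i-h}$ at $i$, to $-1/\kappa_{j-h}$ at $j$, and to zero elsewhere in $W$. Put $\nu_{ii}=0$. These sequences span all null sequences, and $\nu_{ij}+\nu_{jk}=\nu_{ik}$. For each row $y$, the relation $\nu_{ij}(y)=0$ therefore partitions $W$ into at least two classes.

Any two such partitions separate a common pair. To see this, take $i,j$ separated by the first. If the second does not separate them, take $k$ outside their common class. Then $(i,k)$ or $(j,k)$ works.

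For a link $y,y'$ with midpoint $c$, we can thus choose $i,j$ with $\nu_{ij}(y)\nu_{ij}(c)\ne0$. Let $\theta=\nu_{ij}(y)/\nu_{ij}(c)$. Then $|\theta|^{\pm1}\le\Gamma^C$: these values have at most exponential numerators and denominators, and $\theta=\pm1$ for the uniform kernel. Put into $\mathcal R$ the set
$$R=\{y,c\}\cup(W\setminus\{i,j\})$$
and its reflection $2c-R$. Note that $2c-W\subset[19rM_1,N_0]\subset Z$.

In (b), $\alpha_R\approx0$ on $W\setminus\{i,j\}$. Subtract from $\alpha_R$ the multiple of $\nu_{ij}$ that matches it at $i$. The remainder is $\approx0$ on $W$, and hence on $[0,N_0]$ by (P). So $\beta(y)\approx\theta\beta(c)$. Since $\kappa$ is symmetric, the reflected set gives $\beta(y')\approx\theta\beta(c)$. Linked rows therefore carry approximately equal values. With (4.3), this yields (4.2) up to $\approx$ and proves (b).

For (a), assign $z-z^0$ and its partial sums to the variable rows, and copy them along the links. Define the centers by equality in (4.3), and the midpoints by $\beta(c)=\beta(y)/\theta$. On each window in $\mathcal R$, the sequence $\beta$ is orthogonal to $\kappa$, so it extends to a null sequence. On the other sets, it agrees with a multiple of $\nu_{ij}$ or of its reflection. The bounds follow from (P). □

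We now pass to two dimensions. Let $N=N_0+r|\mathcal R|+r+2$. Number the rows $0,\dots,N-1$ and the columns $-r,\dots,N-r-1$. Define
$$S=\{(-h,y_i+j):\ i\text{ marked},\ |j|\le h\}.$$

**LEMMA 4.3.** *For $0<a\le\Gamma^{-C}$, there is an explicit image $0\le u^0\le1$ such that each value of $Au^0$ outside $S$ is either zero or at least $\min_j\kappa_j^2$. It has the following properties.*

*(a) For each solution $z$ of $\Sigma$ with entries in $[0,1]$, there is an image $0\le u\le2$ with $Au=Au^0$ outside $S$ and*
$$(Au)(-h,y_i+j)=a\kappa_h\kappa_jz_i\quad\text{on }S.\tag{4.4}$$

*(b) If $u\ge0$ and $|Au-Au^0|\le\Delta$ outside $S$, then $z_i=u(0,y_i)/a$ solves $\Sigma$ up to an error $\Gamma^C\Delta/a$, and (4.4) holds up to $\approx$.*

*Proof.* For $R\in\mathcal R$, choose pairwise disjoint windows of columns $I_R\subset[2,N-r-1]$ and pairwise disjoint windows of rows $J_R\subset(N_0,N)$. Call the following pixels *dark*:

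- the pixels $(0,y)$ with $y\in Z$ or $y=y_i$ for some $i$;
- the blocks $[-r,-1]\times[y_i-2h,y_i+2h]$ for marked $i$;
- the sets $I_R\times(R\cup J_R)$.

Set $u^0(0,y_i)=az_i^0$. Set $u^0=0$ at all other dark pixels, and $u^0=1$ elsewhere.

Column 1 has no dark pixel. So an entirely dark $r\times r$ square that meets column 0 has its center in $S$. This proves the claim about the values of $Au^0$.

(a) Let $\nu$ be the null sequence with $\nu(0)=1$ and $\nu(x)=0$ for $-2h<x<0$. Its truncation $\nu^+=\nu\mathbf 1_{x\ge0}$ satisfies $\kappa*\nu^+=\kappa_h\mathbf 1_{\{-h\}}$. Write $\nu_y=\nu^+$ on marked rows and $\nu_y=\nu$ on other rows. With $\beta$ and $\alpha_R$ from Lemma 4.2(a), set
$$e(x,y)=\nu_y(x)\beta(y)+\sum_{R}\big(\mathbf 1_{J_R}(y)-\mathbf 1_{I_R}(x)\big)\nu(x)\alpha_R(y),\qquad u=u^0+ae.$$
Apart from the marked rows in the first term, each piece of $e$ is null in $x$ or in $y$. Hence $Ae=0$ outside $S$.

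At dark pixels, $e$ vanishes except for $e(0,y_i)=z_i-z_i^0$. This gives (4.4) and $0\le u\le1$ there. At all other pixels, $a|e|\le1$ by the bound on $a$.

(b) Let $e=u-u^0$ and $\beta=e(0,\cdot)$, so that $\beta\ge0$ on $Z$. Fix $R$, let $c$ be the center of $I_R$, and put
$$w(y)=\sum_j\kappa_je(c+j,y).$$
Then $\kappa*w=(Ae)(c,\cdot)\approx0$, and $w\ge0$ on the window $J_R$. Thus $w\approx0$ on $J_R$, and everywhere by (P). Since $e\ge0$ on $I_R\times R$, it follows that $e\approx0$ there.

There are coefficients $|\lambda_x|\le\Gamma^C$ such that $H(0)=\sum_{x\in I_R}\lambda_xH(x)$ for every null sequence $H$. By (P), this holds up to $\approx$ for each sequence
$$H(x)=\sum_j\kappa_je(x,y+j),\qquad x\ge0,$$
because $\kappa*H=(Ae)(\cdot,y)\approx0$. Consequently,
$$\alpha(y)=e(0,y)-\sum_{x\in I_R}\lambda_xe(x,y)$$
satisfies $\kappa*\alpha\approx0$, and $\alpha\approx\beta$ on $R$. So Lemma 4.2(b) applies. It gives the assertion on $\Sigma$, and also $u(0,y)\approx0$ for $y\in Z$.

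Finally, $Au^0$ vanishes at $(-h-1,y_i+j)$ for marked $i$ and $|j|\le h$. These points are outside $S$, so positivity gives $u\approx0$ on the dark blocks. This proves (4.4) up to $\approx$. □

### 4.3. The hardness theorem

**THEOREM 4.4.** *Fix the blur (4.1) and $\varepsilon>0$. Given rational data $1\le f\le3$ and rationals $\gamma,T>0$, it is NP-hard to distinguish*
$$\min E\le T\qquad\text{from}\qquad\min E\ge(\tfrac54-\varepsilon)T .$$
*For a uniform kernel, this remains true with $\gamma,T\ge N^{-O(1)}$ and $O(\log N)$ bits per datum. Hence, unless P = NP, no polynomial-time algorithm improves the factor in Theorem 3.3.*

*Proof.* By (2.3), for $0<\mu\le1$ there is a unique $\varphi(\mu)\in(\sqrt2,3)$ with $G'_{\varphi(\mu)}(\mu^2)=0$, and $\varphi(\mu)\to\sqrt2$ as $\mu\to0$. The derivative of $G_f'(\mu^2)$ in $f$ is bounded away from zero on this range, so bisection computes $\varphi$ in polynomial time. For $f=\varphi(\mu)$,
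$$d_f(t)=\tfrac12G_f''(v)\,(t^2-\mu^2)^2\tag{4.5}$$
with some $v$ between $t^2$ and $\mu^2$.

Take an instance of Lemma 4.1 with $n_*\le N$ marked variables. Apply Lemma 4.3 with $a=\Gamma^{-C_1}$, where $C_1$ is a large integer constant. Define ideal data
$$f_p^*=\begin{cases}1,&p\notin S,\ (Au^0)_p=0,\\ \varphi\big((Au^0)_p\big),&p\notin S,\ (Au^0)_p>0,\\ \varphi\big(\sqrt{3/2}\,a\kappa_h\kappa_j\big),&p=(-h,y_i+j)\in S.\end{cases}$$
For $p\notin S$, the function $d_{f_p^*}$ vanishes at $(Au^0)_p$. By (4.5) and $d_1(t)\ge t^2/4$,
$$d_{f_p^*}(t)\ge C^{-1}\big(t-(Au^0)_p\big)^2,\qquad 0\le t\le7.\tag{4.6}$$
For $p\in S$, (4.5) and $G''_{\sqrt2}(0)=1/8$ give, uniformly for $0\le s\le3$ as $a\to0$,
$$d_{f_p^*}(a\kappa_h\kappa_js)=\frac{(a\kappa_h\kappa_j)^4}{16}\big(Q(s)+o(1)\big),\qquad Q(s)=\big(s^2-\tfrac32\big)^2.\tag{4.7}$$
The factor will come from
$$\tfrac12\big(Q(0)+Q(1)\big)=\tfrac54,\qquad Q(\tfrac12)=\tfrac{25}{16}.$$

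Set $T_0=\frac{n_*}{16}\sum_j(a\kappa_h\kappa_j)^4$, which is at most $\frac12$ for large $C_1$, and set $\gamma=\delta T_0/(3N^2)$. Round $f^*$ to rational data $f\in[1,3]$ with error at most $\delta T_0/(10N^2)$.

Since $|\partial_fg_f(t)|\le t$ and $\mu(f)\le3$, rounding changes $E(u)$ by at most $\delta T_0$ whenever $Au\le7$. This condition holds if $E(u)\le1$, because $d_f(t)\ge t^2/2-3t$.

In case (Yes), the image from Lemma 4.3(a) has $\mathrm{TV}(u)\le3N^2$. By (4.7), for large $C_1$,
$$E(u)\le(\tfrac54+3\delta)T_0=:T.$$

In case (No), let $u\ge0$ satisfy $E(u)\le2T_0$. By (4.6), Lemma 4.3(b) applies with $\Delta\le C\sqrt{T_0}\le Ca^2\sqrt N$. The error $\Gamma^C\Delta/a$ is thus as small as we wish when $C_1$ is large. Hence the resulting $z$ satisfies the conclusion of (No), and the values of $Au$ on $S$ are $a\kappa_h\kappa_j(z_i+o(1))$. As $|Q'|\le20$ on $[0,2]$, (4.7) and the Cauchy–Schwarz inequality give
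$$E(u)\ge\big(\tfrac{25}{16}-20\sqrt\delta-2\delta\big)T_0.$$
The same bound is trivial if $E(u)>2T_0$.

The ratio of the two bounds tends to $5/4$ as $\delta\to0$. All numbers in the instance have $O(\log\Gamma)$ bits, and $\gamma,T\ge\Gamma^{-O(1)}$. This proves both hardness assertions. □

## 5. The Price of Convexity for Random Data

We now ask whether convexity also costs accuracy. Let $f$ follow (1.1) on $n$ pixels, and suppose that $t=Au$ lies in a compact convex set $K\subset[0,\Lambda]^n$. For example, $K$ may be the blurred image of a bounded TV, framelet or nuclear norm ball. Define
$$L(s,t)=\frac1n\sum_i(s_i^2-t_i^2)^2,\qquad \rho(K)=\frac1n\,\mathbb E\sup_{s\in K}\sum_i\zeta_is_i^2,\tag{5.1}$$
where the $\zeta_i$ are independent with density $\frac12e^{-|x|}$. Squared intensities are the natural scale here, since $\mathbb Ef_i^2=t_i^2+2$. We compare
$$\hat t^{\rm MAP}\in\arg\min_{s\in K}\sum_ig_{f_i}(s_i),\qquad \hat t^{\rm cvx}=\arg\min_{s\in K}\sum_i\Big(\frac{s_i^3}3-(f_i^2-2)s_i\Big).$$
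The first is the non-convex MAP estimator for a flat prior on $K$. The second is a strictly convex model built on the familiar second moment correction, used for instance in [20].

**PROPOSITION 5.1.** *There is $C=C(\Lambda)$ such that, for all $t\in K$,*
$$\mathbb E\,L(\hat t^{\rm MAP},t)\le C\rho(K),\qquad \mathbb E\,L(\hat t^{\rm cvx},t)\le C\sqrt{\rho(K)}.$$

*Proof.* Let $X_i=\frac12(\eta_{1,i}^2+\eta_{2,i}^2)$, which is standard exponential. Then $f_i^2\le C(1+X_i)$. Let $\epsilon_i$ be independent random signs. The contraction inequality [13, Section 4.2] states that
$$\mathbb E\sup_v\sum_i\epsilon_i\phi_i(v_i)\le\mathbb E\sup_v\sum_i\epsilon_il_iv_i$$
when $\phi_i$ is $l_i$-Lipschitz. For $l_i=1+X_i$, the right side has mean at most $2n\rho(K)$, by Jensen's inequality and because $\epsilon_iX_i$ has the law of $\zeta_i$.

Let $P_t$ denote the Rician density with scalar signal $t$. For $s,t\le\Lambda$, the Cauchy–Schwarz inequality gives
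$$(s^2-t^2)^2=\Big(\int f^2(P_s-P_t)\Big)^2\le C\int\big(\sqrt{P_s}-\sqrt{P_t}\big)^2\le C\,\mathrm{KL}(P_t\|P_s).$$
Minimality and symmetrization therefore yield
$$n\,\mathbb E\,L(\hat t^{\rm MAP},t)\le C\,\mathbb E\sup_{s\in K}\sum_i\epsilon_iG_{f_i}(s_i^2).$$
By (2.3), $|G_f'|\le1+f^2$, and contraction gives the first bound.

For $\hat t=\hat t^{\rm cvx}$, minimality gives
$$\tfrac13\sum_i(\hat t_i-t_i)^2(\hat t_i+2t_i)\le\sum_i(f_i^2-\mathbb Ef_i^2)(\hat t_i-t_i).$$
The left side is at least $nL(\hat t,t)/(6\Lambda)$. The right side has mean at most $2\,\mathbb E\sup_{s\in K}\sum_i\epsilon_if_i^2s_i$. Now $s_i$ is within $\theta$ of $\sqrt{s_i^2+\theta^2}$, which is $1/(2\theta)$-Lipschitz in $s_i^2$. So this mean is at most $Cn(\theta+\rho(K)/\theta)$. Optimizing over $\theta>0$ finishes the proof. □

### 5.1. No sequence of convex models does better

A *convex procedure with $J$ calls* accesses $K\subset[0,1]^n$ only as follows. At most $J$ times, it chooses a continuous strictly convex function on $[0,1]^n$ and receives its minimizer over $K$. The functions and the final nonnegative estimate may depend in any measurable way on the data, the earlier answers and a random seed. Other computation is unrestricted.

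This covers nonlocal convex data terms and iterative reweighting. It also covers projected gradient, EM and proximal difference-of-convex iterations for the non-convex likelihood, with restarts. The proof below adapts the hidden point argument from oracle lower bounds in convex geometry [7]. Here the point must remain hidden although the data are sampled from it.

We need one estimate. By (2.2), $P_\tau/P_0=e^{-\tau^2/2}I_0(\tau f)\le e^{\tau^2f^2/4}$, which is below 2 for $f\le3/(2\tau)$. If $\tau^2\le\frac12$ and the signal is $0$ or $\tau$, a larger $f$ requires noise of modulus above $1/\tau$. Thus, under either signal,
$$\mathbb P\big(P_\tau(f)>2P_0(f)\big)\le e^{-1/(2\tau^2)}.\tag{5.2}$$

**THEOREM 5.2.** *Let $0<\rho\le1/100$ and $n\ge400/\rho^2$. For every convex procedure $\hat t$ with at most $\exp(\rho^2n/200)$ calls, there are a compact convex $K\subset[0,1]^n$ with $\rho(K)\le\rho$ and an image $t\in K$ such that*
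$$\mathbb E\,L(\hat t,t)\ge\frac{c\sqrt\rho}{\log^2(1/\rho)}.$$
*On the same set, $\hat t^{\rm MAP}$ has risk at most $C\rho$ at every image. Here $c,C>0$ are absolute constants.*

*Proof.* Put $p=\sqrt{\rho/14}\le1/32$ and $\tau^2=1/(10\log(1/p))$. Then $p^4n\ge2$, and there are at most $e^{p^4n}$ calls. Let $D$ be the set of points within Euclidean distance $2p^2\sqrt n$ of the box $[0,2p]^n$. For $W\subset[n]$ and $w=\tau\mathbf 1_W$, define
$$K_0=D\cap[0,1]^n,\qquad K_w=\mathrm{conv}(K_0\cup\{w\}).$$

*Complexity.* Suppose $|W|\le2pn$. Each $s\in K_w$ is within $2p^2\sqrt n$ of a point $s'=(1-\lambda)z+\lambda w$ with $z\in[0,2p]^n$ and $0\le\lambda\le1$. Moreover, $|s_i'^2-\lambda^2w_i^2|\le4p^2+p\mathbf 1_W(i)$. Hence
$$\sum_i\zeta_is_i^2\le4p^2\sqrt n\,\|\zeta\|_2+4p^2\|\zeta\|_1+p\sum_{W}|\zeta_i|+\Big|\sum_W\zeta_i\Big|.$$
The right side has mean at most $(4\sqrt2+6)p^2n+2\sqrt{pn}\le14p^2n$. So $\rho(K_w)\le\rho$.

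*The calls do not reveal $w$.* Include each pixel in $W$ independently with probability $p$, and draw $f$ from the image $w$. Given $f$, the coordinates of $w$ are independent. Call $i$ exceptional if $P_\tau(f_i)>2P_0(f_i)$. At all other pixels, $\mathbb P(i\in W\mid f)\le2p$.

By (5.2) and Markov's inequality, with probability at least $1-p$ there are at most $p^4n$ exceptional pixels. Condition on such data and on the random seed. Then $\bar w=\mathbb E(w\mid f)$ is within $p^2\sqrt n$ of $[0,2p]^n$. Hence $D$ contains the ball of radius $p^2\sqrt n$ about $\bar w$.

Run the procedure on $K_0$, obtaining functions $F_j$, answers $z_j$ and an output $t^0$. The cube and $D$ have a common interior point. The optimality condition therefore gives vectors $y_j$ such that
$$\langle y_j,z_j\rangle=\max_{D}\langle y_j,\cdot\rangle,\qquad F_j(s)\ge F_j(z_j)-\langle y_j,s-z_j\rangle\quad\text{on }[0,1]^n.$$
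If $\langle y_j,w\rangle\le\langle y_j,z_j\rangle$, then $z_j$ is also the minimizer of $F_j$ over $K_w$. Otherwise,
$$\langle y_j,w-\bar w\rangle>p^2\sqrt n\,\|y_j\|_2,$$
which has conditional probability at most $e^{-2p^4n}$ by Hoeffding's inequality. So, except with probability $e^{-p^4n}$, the run on $K_w$ is identical and also returns $t^0$.

*The output is far from $w$.* Let $U=\{i:(t_i^0)^2\ge\tau^2/2\}$, which is fixed under our conditioning. The conditional mean of $|U\cap W|$ is at most $2p|U|+p^4n$. With probability at least $7/8$, Markov's inequality thus gives
$$|U\triangle W|=|U|+|W|-2|U\cap W|\ge|W|-16p^4n.$$
Unconditionally, $pn/2\le|W|\le2pn$ except with probability $4/(pn)$, by Chebyshev's inequality.

The four failure probabilities sum to less than $\frac12$. Outside these events, $|U\triangle W|\ge pn/4$, so $L(t^0,w)\ge p\tau^4/16$. Hence some $w$ with $|W|\le2pn$ gives risk at least $p\tau^4/32$ on $K_w$. The last assertion follows from Proposition 5.1. □

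The separation also holds in ordinary mean square error. The argument gives the procedure an error of at least $cp\tau^2$, which is of order $\sqrt\rho/\log(1/\rho)$. For $s,t\in K_w$, splitting the pixels into $W$ and its complement gives
$$\tfrac1n\|s-t\|_2^2\le Cp^2+\sqrt{2pL(s,t)}.$$
So the MAP estimator has mean square error $O(\rho^{3/4})$.

### 5.2. An explicit set

Under a standard conjecture, the restriction on access to $K$ can be removed, with a smaller polynomial gap. Fix $0<b<\frac12$ and let $k=\lfloor N^b\rfloor$. The planted clique conjecture concerns testing the random graph $G(N,\frac12)$ against the same graph with a random $k$-clique added. It says that no randomized polynomial-time test has total error at most $\frac12$ for all large $N$.

Index the $n=\binom N2$ pixels by pairs $i<j$, and let
$$K_N=\{(X_{ij})_{i<j}:\ X\succeq0,\ 0\le X_{ij}\le1\text{ for all }i,j,\ \operatorname{tr}X\le k\}.$$
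Our reduction follows the method of [6, 14]. As is usual there, algorithms may sample from explicit one-dimensional densities.

**PROPOSITION 5.3.** *For large $N$, the MAP estimator has risk at most $Ck^{3/2}\sqrt{\log N}/n$ on $K_N$. Under the planted clique conjecture, every polynomial-time estimator has worst-case risk at least $ck^2/(n\log^2N)$ on $K_N$ for infinitely many $N$.*

*Proof.* The matrix $(X_{ij}^2)$ is positive semidefinite, so $X_{ij}^2=X_{ii}X_{jj}\langle v_i,v_j\rangle$ with unit vectors $v_i$. Grothendieck's inequality [1] bounds $\sum a_{ij}\langle v_i,v_j\rangle$ by twice the maximum of $\sum a_{ij}x_iy_j$ over signs $x_i,y_j$. Hence
$$\sum_{i<j}\zeta_{ij}X_{ij}^2\le2\max\Big\{\sum_{i<j}\zeta_{ij}x_iy_j:\ \|x\|_\infty,\|y\|_\infty\le1,\ \|x\|_1,\|y\|_1\le k\Big\}.$$
The maximum is attained among at most $(2N)^{2k}$ pairs of $k$-sparse sign vectors. Each pair gives a sum of at most $k^2$ independent Laplace variables. Bernstein's inequality and a union bound give $n\rho(K_N)\le Ck^{3/2}\sqrt{\log N}$. Proposition 5.1 now gives the first claim.

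Let $\tau^2=1/(8\log N)$. Given a graph, sample $f_{ij}$ from $P_\tau$ on edges, and from the normalized positive part of $2P_0-P_\tau$ on non-edges. By (5.2), the equal mixture of these laws is within $N^{-4}$ of $P_0$ in total variation.

Up to a total error $N^{-2}$, we have thus generated Rician data from $t=0$ in the null case. In the planted case, we have generated data from the image $w\in K_N$ that equals $\tau$ on the clique and zero elsewhere.

Put $L_0=L(w,0)=\tau^4\binom k2/n$, and declare a clique when $L(\hat t,0)>L_0/4$. Since $\sqrt L$ satisfies the triangle inequality, an error requires $L(\hat t,t)\ge L_0/4$. A worst-case risk below $L_0/40$ for all large $N$ would give total error at most $\frac15+o(1)$, contradicting the conjecture. □

## 6. Conclusion

We have measured the cost of convexifying the Rician MAP model in two ways. In normalized energy, the convex envelope model loses at most the factor 5/4. For the fixed blurs (4.1), with $\gamma$ part of the input, no polynomial-time method does better unless P = NP. In risk, the cost over general bounded convex sets is the passage from $\rho$ to $\sqrt\rho$, and convex procedures cannot avoid it beyond logarithms.

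We have not determined the best factor for motion blur, for periodic boundary conditions, or for $\gamma\sigma$ bounded away from zero. Our results also do not decide whether a statistical gap occurs for TV balls.

## REFERENCES

[1] N. Alon and A. Naor, *Approximating the cut-norm via Grothendieck's inequality*, SIAM J. Comput., 35 (2006), pp. 787–803.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998), pp. 501–555.

[3] J.-P. Aubin and I. Ekeland, *Estimates of the duality gap in nonconvex optimization*, Math. Oper. Res., 1 (1976), pp. 225–245.

[4] S. Basu, T. Fletcher, and R. Whitaker, *Rician noise removal in diffusion tensor MRI*, MICCAI 2006, pp. 117–125.

[5] M. Bellare and P. Rogaway, *The complexity of approximating a nonlinear program*, Math. Program., 69 (1995), pp. 429–441.

[6] M. Brennan, G. Bresler, and W. Huleihel, *Reducibility and computational lower bounds for problems with planted sparse structure*, COLT 2018.

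[7] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits, *Deterministic and randomized polynomial-time approximation of radii*, Mathematika, 48 (2001), pp. 63–105.

[8] L. Chen, Y. Li, and T. Zeng, *Variational image restoration and segmentation with Rician noise*, J. Sci. Comput., 78 (2019), pp. 1329–1352.

[9] L. Chen and T. Zeng, *A convex variational model for restoring blurred images with Rician noise*, UCLA CAM Report 13-85, 2013.

[10] J. A. De Loera and S. Onn, *All linear and integer programs are slim 3-way transportation programs*, SIAM J. Optim., 17 (2006), pp. 806–821.

[11] P. Getreuer, M. Tong, and L. Vese, *A variational model for the restoration of MR images corrupted by blur and Rician noise*, Advances in Visual Computing, 2011, pp. 686–698.

[12] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

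[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[14] Z. Ma and Y. Wu, *Computational barriers in minimax submatrix detection*, Ann. Statist., 43 (2015), pp. 1089–1116.

[15] A. Martín, E. Schiavi, and S. Segura de León, *On 1-Laplacian elliptic equations modeling magnetic resonance image Rician denoising*, arXiv:1510.02923.

[16] T. Pock, D. Cremers, H. Bischof, and A. Chambolle, *Global solutions of variational models with convex regularization*, SIAM J. Imaging Sci., 3 (2010), pp. 1122–1145.

[17] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998), pp. 763–803.

[18] M. Udell and S. Boyd, *Bounding duality gap for separable problems with linear constraints*, arXiv:1410.4158.

[19] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.

[20] N. Wiest-Daesslé, S. Prima, P. Coupé, S. Morrissey, and C. Barillot, *Rician noise removal by non-local means filtering for low signal-to-noise ratio MRI: Applications to DT-MRI*, MICCAI 2008, pp. 171–179.
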